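# LEARNED SHORTCUTS IN DIFFUSION MODELS: FLOORS, TRAPS, AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A denoiser of output rank $m$ in dimension $D$ has an error floor of order $D-m$ when it predicts noise or velocity. For Gaussian data at one noise level, gradient descent is known to converge to this floor, and a suitable scalar shortcut $c(t)x_t$ is known to remove it. We determine when gradient descent removes the floor by learning the shortcut. Our results cover every square-integrable distribution on a $d$-dimensional subspace, with optional isotropic noise, and an output head shared across noise levels. Under the flow-matching loss on a fine time grid, training reaches zero excess risk from almost every initialization whenever $d\le m\le D-4d$. The constant 4 is optimal. At a single noise level, the sharp worst-case condition is that the total signal-to-noise ratio be below $(D-m)(D-m-2d)/d$. Above this threshold, noise prediction almost surely ends either at zero risk or within $3d$ of the original floor. Two rescalings of the same random initial predictor can lead to opposite outcomes. We also give the exact floor for every fixed shortcut.

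## 1 INTRODUCTION

Diffusion and flow-matching models (Ho et al., 2020; Lipman et al., 2023) train a network to regress the clean sample $x$, the noise $\varepsilon$, or a velocity $v$ on a corrupted input. The three targets carry the same information, yet narrow networks fit them very unequally (Li & He, 2025). Anonymous (2027, Theorem 2) made this precise for Gaussian data of rank $r$, one noise level, and an affine model of output rank $m$. There, gradient descent almost surely finds the best model in the class. Its excess risk is zero for $x$-prediction and lies between $D-r-m$ and $D-m$ for $\varepsilon$-prediction, with proportional bounds for $v$-prediction.

The same paper shows that a shortcut $c(t)x_t$ with the right coefficient lowers the floor to zero, and it learns this coefficient in experiments. Its convergence theorem does not cover the learned coefficient. Does gradient descent actually remove the floor?

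We answer this question with a scalar criterion that depends on the dimensions, the signal energy, and the weighting of noise levels. When the criterion is positive, gradient descent almost surely reaches zero excess risk, whatever the signal distribution. When it is negative, training on an isotropic Gaussian signal fails from an open set of initial points. One trainable scalar can therefore create bad local minima in a model that had none. Low noise levels favor these minima, and sharing the head with higher noise levels can eliminate them.

**Related Work.** Lower bounds for narrow denoisers were proved by Zheng et al. (2025) for limited width, and by Kim (2026) and Kang et al. (2026) for linear input bottlenecks. Kang et al. also show that a suitable fixed skip, of the form used in EDM (Karras et al., 2022), cancels their floor. They report experiments in which the quality reached with learned coefficients depends on the initial values. Jin & Wang (2026) learn the prediction target, and Luo et al. (2026) learn an input shortcut. The theory in these papers does not address convergence of a jointly trained shortcut and rank-limited core.

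Two-layer linear networks have no bad local minima (Baldi & Hornik, 1989), and gradient descent almost surely reaches a global minimum (Nguegnang et al., 2024). A fixed skip only changes the regression target, so the landscape stays benign (see Ham et al., 2025). Cui & Zdeborová (2023) and Cui et al. (2025) analyze denoising autoencoders with a trainable scalar skip in the limit of infinite dimension. Our thresholds hold in finite dimension. The minima we find spend output rank on low-variance directions, as the low-rank-plus-isotropic fits of Welling et al. (2003) can.

**Contributions.**

- **Exact floors.** We replace the two-sided Gaussian bounds of Anonymous (2027, Theorem 2) by an identity for arbitrary signal distributions, fixed shortcuts, and time weights (Theorem 1).
- **Global convergence to zero risk.** Our main result is a sharp criterion for almost sure convergence with a learned shortcut (Theorem 2). We evaluate it at one noise level and for flow matching (Corollaries 1 and 2).
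- **The role of initialization.** At a single noise level, a large random encoder succeeds with high probability however small the noise is. On Gaussian data at low noise, a large random head fails with high probability (Theorem 3).

## 2 SETUP AND MODEL

**Data and forward process.**

**Assumption 1** (Subspace signal with isotropic noise). *The data are $x_0=z+\sigma\xi$, where $\sigma\ge0$ and $\xi\sim\mathcal N(0,I_D)$ is independent of $z$. The matrix $K=\mathbb E[zz^\top]$ is finite and has rank $d\ge1$.*

Write $\mathcal M=\operatorname{range}(K)$, and let $\Pi$ be the orthogonal projector onto $\mathcal M$. The setting of Anonymous (2027, Theorem 2) is the case where $\sigma=0$ and $z$ is Gaussian. Our $d$ is their $d_{\rm int}$.

The noisy input is $x_t=a_tx_0+b_t\varepsilon$, where $a_t,b_t>0$ and $\varepsilon\sim\mathcal N(0,I_D)$ is independent of $(z,\xi)$. The target is one of $x_0$, $\varepsilon$, and $v_t=a_t'x_0+b_t'\varepsilon$. Put
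$$\beta_t=\sqrt{b_t^2+a_t^2\sigma^2},\qquad \rho_t=a_t^2/\beta_t^2,\qquad \Delta_t=a_tb_t'-a_t'b_t .$$
We train at times $t_1,\dots,t_T$ with weights $w_i>0$. A subscript $i$ stands for $t_i$ and is dropped when one time is under discussion.

**Model and excess risk.**

**Assumption 2** (Features). *Each $\psi_i$ is a fixed finite-dimensional feature map that includes the coordinates of its input. Its Gram matrix $G_i=\mathbb E[\psi_i(x_{t_i})\psi_i(x_{t_i})^\top]$ is finite and positive definite.*

The model has a shared head $A\in\mathbb R^{D\times m}$, encoders $\Theta=(\Theta_1,\dots,\Theta_T)$, and shortcut coefficients $c\in\mathbb R^T$:
$$f_i(x)=A\Theta_i\psi_i(x)+c_ix .$$
Throughout, Assumptions 1 and 2 hold, $d\le m\le D$, and
$$n=D-m .$$

Let $f_i^\star$ be the $L^2$ projection of the target onto the linear functions of $\psi_i(x_{t_i})$, with no rank constraint. The excess risk
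$$\mathcal R(A,\Theta,c)=\sum_{i=1}^Tw_i\,\mathbb E\|f_i(x_{t_i})-f_i^\star(x_{t_i})\|^2$$
differs from the training loss by a constant. For Gaussian data and the affine features $\psi(x)=(x,1)$, the function $f_i^\star$ is the Bayes predictor. The same holds for any distribution if the features span the posterior mean of $z$.

**Prediction targets.** Let $\hat z_i$ be the projection of $z$ onto the same linear functions, and let $C_i=\mathbb E[(z-\hat z_i)(z-\hat z_i)^\top]$. Lemma A.1 shows that
$$f_i^\star(x_{t_i})=\gamma_ix_{t_i}-\ell_i\sqrt{\rho_i}\,\hat z_i, \tag{1}$$
with the following coefficients.

| Target | $\gamma$ | $\ell$ |
|---|---|---|
| $x$ | $a\sigma^2/\beta^2$ | $-b^2/(a\beta)$ |
| $\varepsilon$ | $b/\beta^2$ | $b/\beta$ |
| $v$ | $(a'a\sigma^2+b'b)/\beta^2$ | $b\Delta/(a\beta)$ |

**Training.** We run population gradient descent with one constant stepsize $\eta$, and write $\mathcal R^{(k)}$ for the risk after $k$ steps. Given a bounded set $\mathcal B$ of initial points, a stepsize is *admissible* if $0<\eta\le\eta_{\mathcal B}$, where $\eta_{\mathcal B}>0$ is defined in Lemma A.2. A statement about training holds *almost surely* if, for every bounded $\mathcal B$ and every admissible stepsize, it holds for Lebesgue-almost every initial point in $\mathcal B$.

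## 3 APPROXIMATION AND LEARNING WITH A FIXED SHORTCUT

We first hold $c$ fixed. Direct prediction is the case $c=0$. Define
$$h_i=\ell_i+\beta_i(c_i-\gamma_i),\qquad e(c)=\sum_iw_i\beta_i^2(c_i-\gamma_i)^2,\qquad B(c)=\sum_iw_i\rho_i\big(\ell_i^2C_i-h_i^2K\big).$$
Eigenvalues $\lambda_j$ are listed in nonincreasing order.

**Theorem 1** (Exact floor). *For every $c\in\mathbb R^T$,*
$$\mathcal A(c):=\min_{A,\Theta}\mathcal R(A,\Theta,c)=n\,e(c)-\sum_{j=1}^n\lambda_j\big(B(c)\big), \tag{2}$$
*and*
$$(n-d)_+\,e(c)\le\mathcal A(c)\le n\,e(c). \tag{3}$$
*If every $\psi_i$ contains a constant feature, then $d$ may be replaced in (3) by $r=\operatorname{rank}\operatorname{Cov}(z)$. Gradient descent on $(A,\Theta)$ almost surely converges to a minimizer.*

The proof is in Appendix A. Its convergence part is the known two-layer result.

For $T=1$, $w=1$, $\sigma=0$ and $c=0$, the factor $e(0)$ equals $0$, $1$ and $(b')^2$ for the three targets. Thus (3) recovers the bounds of Anonymous (2027, Theorem 2) without Gaussianity. When $n\ge d$, (2) gives the exact values
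$$\mathcal A_x=0,\qquad \mathcal A_\varepsilon=n-\frac{a^2}{b^2}\operatorname{tr}C,\qquad \mathcal A_v=(b')^2n-\operatorname{tr}\Big[\Big(\frac{\Delta^2}{b^2}C-(a')^2K\Big)_+\Big],$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

If $n>d$, the floor vanishes only at $c=\gamma$. For $\sigma>0$, even direct $x$-prediction has a floor, and $\gamma$ depends on the data through $\sigma$. This is a reason to learn the coefficient.

## 4 LEARNED SHORTCUTS

From now on, $A$, $\Theta$ and $c$ are trained together. The minimum risk is zero by Theorem 1.

### 4.1 A Sharp Criterion for Global Convergence

Suppose that the range of the head misses signal energy $\kappa$. The shortcut copies this signal to the output, where the core cannot cancel it. Training responds by shrinking $h_i$ from $\ell_i$ to $\ell_in/(n+\rho_i\kappa)$. The ambient directions then carry error again, and they compete with the missed signal for the $m$ output directions. The outcome is governed by
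$$\varphi(p)=\frac{p}{(1+p/n)^2}-\frac{p}{1+p/d},\qquad \Phi(\kappa)=\sum_{i=1}^Tw_i\ell_i^2\,\varphi(\rho_i\kappa).$$
We also write
$$\chi(p)=\frac{np}{n+p}-\frac{dp}{d+p}=\frac{(n-d)p^2}{(n+p)(d+p)} .$$

**Theorem 2** (Gradient descent removes the floor). *Let $d\le m<D-d$, and fix any of the three targets.*

*(i) Suppose that $\Phi(\kappa)>0$ for all $0<\kappa\le\operatorname{tr}K$. Then, almost surely, the iterates converge and*
$$\mathcal R^{(k)}\to0,\qquad c^{(k)}\to\gamma,\qquad \mathcal M\subseteq\operatorname{range}(A^{(\infty)}).$$

*(ii) Suppose that $\Phi(\kappa)<0$ for some $\kappa>0$, and let $z\sim\mathcal N(0,\frac{\kappa}{d}\Pi)$. Then there is a nonempty bounded open set of initial points from which, for every admissible stepsize and all $k$,*
$$\mathcal R^{(k)}\ge\sum_iw_i\ell_i^2\,\chi(\rho_i\kappa)>0 .$$

Consider the class of all signals with $\operatorname{rank}K=d$ and $\operatorname{tr}K\le\bar\kappa$. For almost sure success on this class, positivity of $\Phi$ on $(0,\bar\kappa]$ is sufficient and nonnegativity is necessary. Appendix B proves the theorem and the next two corollaries.

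### 4.2 One Noise Level

The function $\varphi$ factors as
$$\varphi(p)=\frac{p^2\,(p_*-p)}{(n+p)^2(1+p/d)},\qquad p_*=\frac{n(n-2d)}{d}. \tag{4}$$

**Corollary 1** (Signal-to-noise threshold). *Let $T=1$, $w=1$, $\ell\ne0$, and $d\le m<D-2d$.*

*(i) If $\rho\operatorname{tr}K<p_*$, the conclusion of Theorem 2(i) holds.*

*(ii) If $\rho\kappa>p_*$, the conclusion of Theorem 2(ii) holds for $z\sim\mathcal N(0,\frac\kappa d\Pi)$.*

*(iii) For every signal distribution and noise level, almost surely either $\mathcal R^{(k)}\to0$ or*
$$\ell^2\,\Gamma\le\lim_k\mathcal R^{(k)}<\ell^2n,\qquad\text{where}\quad \Gamma=\frac{n(n-2d)^2}{(n-d)^2}>n-3d .$$

For noise prediction with $\sigma=0$ we have $\ell=1$, and the floor without a shortcut lies in $[n-d,n]$. A failed run therefore gains less than $3d$ from the shortcut.

### 4.3 Flow Matching with a Shared Head

For $\sigma=0$, all sufficiently small noise levels exceed the threshold of Corollary 1. With a shared head, the higher noise levels can compensate for them.

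**Corollary 2** (Width threshold for flow matching). *Let $a_t=1-t$ and $b_t=t$, and take the velocity target. Fix $\delta\in(0,1)$, and use $t_i=\delta+(i-1)(1-\delta)/T$ and $w_i=1/T$. Let $d\le m<D-d$.*

*(i) Suppose that $m\le D-4d$. For every $\bar\kappa>0$ there is $T_0=T_0(n,d,\sigma,\delta,\bar\kappa)$ such that the conclusion of Theorem 2(i) holds for all $T\ge T_0$ and all signals with $\operatorname{tr}K\le\bar\kappa$.*

*(ii) Suppose that $m>D-4d$ and $\sigma=0$. Let $z\sim\mathcal N(0,\frac\kappa d\Pi)$ with any $\kappa>0$. For all sufficiently small $\delta$, and then all sufficiently large $T$, the conclusion of Theorem 2(ii) holds.*

The width condition in (i) involves neither the scale of the data nor the smallest noise level. Part (ii) shows that widening the core can destroy global convergence. The criterion depends on the target only through $w_i\ell_i^2$, so the corollary also covers $x$- and $\varepsilon$-prediction trained with the velocity loss.

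### 4.4 Initialization beyond the Threshold

We return to one noise level. Multiplying one factor by $\nu$ and dividing the other by $\nu$ leaves the initial predictor unchanged, but it can decide which alternative of Corollary 1(iii) occurs.

**Theorem 3** (Large encoder and large head). *Let $T=1$, $w=1$, $\ell\ne0$, and $\psi(x)=(x,1)$. Let $(A_0,\Theta_0,c_0)$ have independent standard Gaussian entries. Each probability bound below holds for all sufficiently large $\nu$ and then all sufficiently small $\eta$, with deterministic thresholds that may depend on the data distribution, the target, and the noise level.*

*(i) Let $d+3\le m<D-4d$. For every signal distribution and noise level, gradient descent from $(A_0/\nu,\nu\Theta_0,c_0)$ satisfies $\mathcal R^{(k)}\to0$ with probability at least*
$$1-\frac{6d^2}{(m-d-2)(D-m-4d)} .$$

*(ii) Let $d\le m<D-2d$ and $\sigma=0$, and let $z$ be any nonconstant Gaussian vector. For every $\alpha>0$ there is $\rho_0$ such that, if $\rho\ge\rho_0$, gradient descent from $(\nu A_0,\Theta_0/\nu,c_0)$ satisfies $\lim_k\mathcal R^{(k)}\ge\ell^2\Gamma$ with probability at least $1-\alpha$.*

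The proof is in Appendix C. By (ii), failure at low noise occurs for every nonconstant Gaussian signal, whatever its mean and spectrum.

## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** A learned scalar shortcut removes the approximation floor of a rank-limited denoiser, but an error of the same size can return as a local minimum. The sign of $\Phi$ decides whether this can happen. For flow matching with a shared head and a fine time grid, it cannot happen when $d\le m\le D-4d$.

**Limitations.** We use population gradients and fixed features, and we prove no convergence rates. The thresholds are sharp over the class of signals with a given rank and energy, and a particular distribution may behave better. We do not treat the boundary case where $\Phi$ is nonnegative but has a zero, or learned shortcuts at widths $m\ge D-d$. Theorem 3 does not cover balanced initializations.

## A PROOFS FOR FIXED SHORTCUTS

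This appendix computes the second moment of the function that the core must fit, describes the limits of gradient descent, and deduces Theorem 1.

### A.1 Residual Moments

Write $X_i=x_{t_i}/\beta_i=\sqrt{\rho_i}\,z+\zeta_i$, where $\zeta_i=(b_i\varepsilon+a_i\sigma\xi)/\beta_i$ is standard Gaussian and independent of $z$. Let $g_i$ be the projection of $\zeta_i$ onto the linear functions of $\psi_i(x_{t_i})$.

**Lemma A.1** (Residual moments). *Identity (1) holds, and $f_i^\star(x_{t_i})-c_ix_{t_i}=\ell_ig_i-h_iX_i$. Moreover,*
$$\mathbb E[X_iX_i^\top]=I+\rho_iK,\qquad \mathbb E[g_iX_i^\top]=I,\qquad \mathbb E[g_ig_i^\top]=I-\rho_iC_i, \tag{5}$$
$$0\preceq C_i\preceq K(I+\rho_iK)^{-1}. \tag{6}$$
*Consequently,*
$$H(c):=\sum_iw_i\,\mathbb E\big[(\ell_ig_i-h_iX_i)(\ell_ig_i-h_iX_i)^\top\big]=e(c)I-B(c). \tag{7}$$

*Proof.* We drop the index. Since $X$ is a linear function of the features, $g=X-\sqrt\rho\,\hat z$. The centered vector $\varepsilon-(b/\beta)\zeta$ is independent of $(z,\zeta)$, so the projection of $\varepsilon$ is $(b/\beta)g$. This gives the $\varepsilon$ row of the table. The other rows follow from $x_0=(x_t-b\varepsilon)/a$ and $v=a'x_0+b'\varepsilon$. Substituting $\sqrt\rho\,\hat z=X-g$ into (1) gives the formula for $f^\star-cx_t$.

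The first identity in (5) is immediate. The error $\zeta-g$ is orthogonal to the features, so $\mathbb E[gX^\top]=\mathbb E[\zeta X^\top]=I$. It equals $-\sqrt\rho\,(z-\hat z)$, so $I=\mathbb E[\zeta\zeta^\top]=\mathbb E[gg^\top]+\rho C$.

The linear estimator $\sqrt\rho\,K(I+\rho K)^{-1}X$ of $z$ has error matrix $K(I+\rho K)^{-1}$. The projection $\hat z$ does at least as well in every direction, which proves (6). Expanding the product and using (5) gives (7). □

### A.2 Limits of Gradient Descent

A *second-order point* is a critical point with positive semidefinite Hessian, both taken with respect to the trained parameters. The next lemma adapts the balancedness argument of Du et al. (2018) and Nguegnang et al. (2024), and the saddle-avoidance argument of Lee et al. (2016). It uses two published results.

- **(F1)** (Absil et al., 2005, Theorem 3.2.) Let $\mathcal R$ be real analytic. A bounded gradient-descent sequence with $\mathcal R^{(k+1)}\le\mathcal R^{(k)}-\frac\eta2\|\nabla\mathcal R^{(k)}\|^2$ for all $k$ converges to a single point.
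- **(F2)** (Shub, 1987, Theorem III.7.) Suppose that the derivative of a smooth map at a fixed point is invertible and has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that all points whose forward orbits stay in it lie on a $C^1$ submanifold of positive codimension.

**Lemma A.2** (Convergence to second-order points). *Suppose that $c$ is fixed, or that $c$ is trained and $m<D$. For each bounded set $\mathcal B$ there is $\eta_{\mathcal B}>0$ such that the following hold for $0<\eta\le\eta_{\mathcal B}$ and initial points in $\mathcal B$.*

*(a) The risk is at most $\mathcal R^{(k)}$ on the segment from iterate $k$ to iterate $k+1$, and*
$$\sum_k\eta^2\|\nabla\mathcal R^{(k)}\|^2\le2\eta\,\mathcal R^{(0)}\le1 .$$

*(b) The iterates converge. For almost every initial point, the limit is a second-order point.*

*Proof.* **Step 1: A compact set.** The risk is a quadratic function of $(W,c)$, where $W=A\Theta=(W_1,\dots,W_T)$. Its quadratic part is $\sum_iw_i\mathbb E\|W_i\psi_i+c_ix_{t_i}\|^2$. If $c$ is fixed, then $G_i\succ0$ shows that $W$ is bounded on sublevel sets.

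If $c$ is trained, consider the closed cone $\{(W,c):\operatorname{rank}W\le m\}$. Suppose that the quadratic part vanishes at a point of this cone. If some $c_i\ne0$, then $x_{t_i}$ lies almost surely in $\operatorname{range}(W)$. This is impossible, because $x_{t_i}$ has a density and $m<D$. Hence $c=0$, and then $W=0$. The quadratic part thus has a positive minimum on the unit sphere of the cone, so $(W,c)$ is bounded on sublevel sets.

Let $\Lambda=A^\top A-\Theta\Theta^\top$. Choose positive bounds $R_{\mathcal B}$ and $\Lambda_{\mathcal B}$ for $\mathcal R$ and $\|\Lambda\|_F$ on $\mathcal B$. The identity
$$\|A^\top A\|_F^2+\|\Theta\Theta^\top\|_F^2=\|\Lambda\|_F^2+2\|W\|_F^2$$
shows that $\mathcal K=\{\mathcal R\le R_{\mathcal B},\ \|\Lambda\|_F\le\Lambda_{\mathcal B}+1\}$ is compact. Let $L$ bound the norms of the gradient and the Hessian within distance one of $\mathcal K$. Set
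$$\eta_{\mathcal B}=\tfrac12\min\{1/L,\ 1/R_{\mathcal B}\}.$$

**Step 2: The iterates stay in $\mathcal K$.** For a parameter $\theta\in\mathcal K$ and $0\le s\le\eta$, Taylor's theorem gives
$$\mathcal R\big(\theta-s\nabla\mathcal R(\theta)\big)\le\mathcal R(\theta)-\tfrac s2\|\nabla\mathcal R(\theta)\|^2 .$$
Since $A^\top\nabla_A\mathcal R=(\nabla_\Theta\mathcal R)\Theta^\top$, the terms of first order in $\eta$ cancel in the update of $\Lambda$. One step therefore changes $\Lambda$ by at most $\eta^2\|\nabla\mathcal R\|^2$ in Frobenius norm.

If iterates $0,\dots,k$ lie in $\mathcal K$, these changes sum to at most $2\eta\mathcal R^{(0)}\le1$. Hence iterate $k+1$ lies in $\mathcal K$. Induction proves (a). By (F1) the iterates converge, and by (a) the limit is critical.

**Step 3: Saddles.** The update map is polynomial, and its derivative $I-\eta\nabla^2\mathcal R$ is invertible on $\mathcal K$. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null.

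Fact (F2) applies at each critical point in $\mathcal K$ whose Hessian has a negative eigenvalue. Countably many of the resulting open neighborhoods cover all such points. An orbit that converges to such a point eventually stays in one of these neighborhoods. Its initial point then lies in a countable union of iterated preimages of null sets. □

The following is the classical landscape argument for linear networks (Baldi & Hornik, 1989), in a form that allows repeated eigenvalues. Write $f_i^\star(x)-c_ix=Y_i\psi_i(x)$, and form the block rows
$$V=\big(\sqrt{w_i}\,\Theta_iG_i^{1/2}\big)_i,\qquad Y=\big(\sqrt{w_i}\,Y_iG_i^{1/2}\big)_i .$$
The map $\Theta\mapsto V$ is linear and invertible, and
$$\mathcal R=\|AV-Y\|_F^2,\qquad YY^\top=H(c). \tag{8}$$

**Lemma A.3** (The head at a second-order point). *Consider a second-order point with $\mathcal R>0$, and let $Q$ be the orthogonal projector onto $\operatorname{range}(A)^\perp$. Then $\operatorname{rank}Q=n$, and*
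$$f_i-f_i^\star=-Q(\ell_ig_i-h_iX_i),\qquad \mathcal R=\operatorname{tr}(QH(c)),\qquad \operatorname{tr}(QB(c))=\sum_{j=1}^n\lambda_j(B(c))\ge0 .$$

*Proof.* Put $E=AV-Y$. Criticality gives $A^\top E=0$ and $EV^\top=0$. The Hessian condition gives, for all $(\dot A,\dot V)$,
$$\|\dot AV+A\dot V\|_F^2+2\langle E,\dot A\dot V\rangle\ge0 . \tag{9}$$

Suppose that $Ay=0$ for a unit vector $y$. Take $\dot A=s\,uy^\top$ and $\dot V=yu'^\top$ with arbitrary vectors $u,u'$. Then (9) reads
$$s^2\|uy^\top V\|_F^2+2s\,u^\top Eu'\ge0\qquad\text{for all real }s.$$
This forces $E=0$, contrary to $\mathcal R>0$. So $A$ has rank $m$, and $Q$ has rank $n$.

Now $A^\top E=0$ gives $AV=(I-Q)Y$ and $E=-QY$, which proves the first two identities. From $EV^\top A^\top=0$ we get $QH(I-Q)=0$, so $Q$ commutes with $H$.

Let $u=Ay$ and $u'\in\operatorname{range}(Q)$ be unit eigenvectors of $H$, with eigenvalues $\lambda$ and $\lambda'$. Take $\dot A=u'u^\top A$ and $\dot V=yu'^\top Y$. Then
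$$\dot AV=u'u^\top Y,\qquad A\dot V=uu'^\top Y,\qquad \dot A\dot V=u'u'^\top Y,$$
and (9) becomes $\lambda+\lambda'-2\lambda'\ge0$. Hence $Q$ selects the $n$ smallest eigenvalues of $H$. By (7), these correspond to the $n$ largest eigenvalues of $B$.

By (6), $B$ vanishes on $\mathcal M^\perp$, which has dimension $D-d\ge n$. Its $n$ largest eigenvalues are therefore nonnegative. □

*Proof of Theorem 1.* By (8) and the Eckart–Young theorem, $\mathcal A(c)$ is the sum of the $n$ smallest eigenvalues of $H(c)$. With (7), this gives (2).

The $n$ largest eigenvalues of $B$ are nonnegative, as just observed. At most $d$ of them are positive, and each is at most $e(c)$ because $H\succeq0$. This proves (3).

With a constant feature, each $z-\hat z_i$ lies in the range of $\operatorname{Cov}(z)$. Then $B\preceq\sum_iw_i\rho_i\ell_i^2C_i$, and the right side has rank at most $r$. So $B$ has at most $r$ positive eigenvalues.

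Finally, Lemmas A.2 and A.3 show that almost surely the limit has risk $0$ or $\mathcal A(c)$. In either case it is a minimizer. □

## B PROOFS FOR LEARNED SHORTCUTS

The key step combines the optimality of the head with stationarity in $c$.

**Proposition 1** (Second-order points with positive risk). *Let $d\le m<D$, and let $c$ be trained. At a second-order point with $\mathcal R>0$, the missed signal energy $\kappa=\operatorname{tr}(QK)$ satisfies*
$$0<\kappa\le\operatorname{tr}K,\qquad \Phi(\kappa)\le0 .$$
*With $p_i=\rho_i\kappa$, the risk satisfies*
$$\sum_iw_i\ell_i^2\,\chi(p_i)\le\mathcal R\le\sum_iw_i\ell_i^2\,\frac{np_i}{n+p_i}.$$

*Proof.* **Step 1: The coefficients.** By Lemma A.3 and (5), stationarity in $c_i$ gives
$$0=\mathbb E\langle Q(\ell_ig_i-h_iX_i),X_i\rangle=\ell_in-h_i(n+p_i).$$
Hence $h_i=\ell_i/(1+p_i/n)$. Substituting this into $B$ and into (7) yields
$$\operatorname{tr}(QB)=\sum_iw_i\ell_i^2\Big[\rho_i\operatorname{tr}(QC_i)-\frac{p_i}{(1+p_i/n)^2}\Big], \tag{10}$$
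$$\mathcal R=\sum_iw_i\ell_i^2\Big[\frac{np_i}{n+p_i}-\rho_i\operatorname{tr}(QC_i)\Big]. \tag{11}$$
Equation (11) gives the upper bound on $\mathcal R$. Since $\mathcal R>0$, it also gives $\kappa>0$. The bound $\kappa\le\operatorname{tr}K$ holds because $Q\preceq I$.

**Step 2: The denoising error outside the head.** Let $\mu_1,\dots,\mu_d$ be the positive eigenvalues of $K$, with orthonormal eigenvectors $u_j$. Put $q_j=u_j^\top Qu_j\in[0,1]$, so that $\sum_jq_j\mu_j=\kappa$. By (6) and the concavity of $s\mapsto s/(1+s)$,
$$\rho_i\operatorname{tr}(QC_i)\le\sum_{j=1}^d\frac{\rho_iq_j\mu_j}{1+\rho_i\mu_j}\le\sum_{j=1}^d\frac{\rho_iq_j\mu_j}{1+\rho_iq_j\mu_j}\le\frac{p_i}{1+p_i/d}. \tag{12}$$
Inserting (12) into (10) and using Lemma A.3 gives $0\le\operatorname{tr}(QB)\le-\Phi(\kappa)$. Inserting (12) into (11) gives the lower bound on $\mathcal R$. □

**Lemma B.1** (Barrier). *Let $O\subset\mathbb R^T$ be open, and let the stepsize be admissible. If $c^{(k)}\in O$ and $\mathcal R^{(k)}<\inf_{\partial O}\mathcal A$, then all later coefficients lie in $O$.*

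*Proof.* By Lemma A.2(a), we have $\mathcal A(c)\le\mathcal R\le\mathcal R^{(k)}$ along the whole polygonal path through the later iterates. The $c$-component of this continuous path cannot meet $\partial O$. □

*Proof of Theorem 2.* **(i)** By Lemma A.2, the iterates almost surely converge to a second-order point. By Proposition 1, its risk is zero. Since $n>d$, (3) forces $c^{(\infty)}=\gamma$.

Positivity of $\Phi$ implies that some $\ell_i\ne0$. For this $i$, identity (1) shows that $\hat z_i$ lies in $\operatorname{range}(A^{(\infty)})$ with probability one. By (6), its second moment satisfies
$$\mathbb E[\hat z_i\hat z_i^\top]=K-C_i\succeq\rho_iK^2(I+\rho_iK)^{-1}.$$
The right side has range $\mathcal M$, which proves the inclusion.

**(ii)** Put $p_i=\rho_i\kappa$. The posterior mean of $z$ is linear in $x_{t_i}$, so $C_i=K/(1+p_i/d)$ for any features. Therefore
$$B(c)=\frac{s(c)}{d}\,\Pi,\qquad s(c)=\sum_iw_i\Big[\frac{\ell_i^2p_i}{1+p_i/d}-h_i^2p_i\Big].$$
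Let $c^\circ$ be given by $h_i=\ell_i/(1+p_i/n)$. Then $s(c^\circ)=-\Phi(\kappa)>0$. Choose an open ball $O$ centered at $c^\circ$ such that $s>0$ on its closure. Since $n>d$, formula (2) gives on this closure
$$\mathcal A(c)=\sum_iw_i\Big[n(h_i-\ell_i)^2+p_ih_i^2-\frac{\ell_i^2p_i}{1+p_i/d}\Big].$$
This is a strictly convex quadratic in $c$. Its minimizer is $c^\circ$, and its minimum is $\sum_iw_i\ell_i^2\chi(p_i)$. The minimum is positive because $n>d$ and some $\ell_i\ne0$.

The set $\{(A,\Theta,c):c\in O,\ \mathcal R<\min_{\partial O}\mathcal A\}$ is open. It contains the optimal factors at $c^\circ$, so its intersection with a large open ball is nonempty. From any point of this intersection, Lemma B.1 keeps $c^{(k)}$ in $O$. Hence $\mathcal R^{(k)}\ge\mathcal A(c^\circ)$ for all $k$. □

*Proof of Corollary 1.* Parts (i) and (ii) follow from (4) and Theorem 2.

For (iii), the limit is almost surely a second-order point. If its risk is positive, Proposition 1 and (4) give $p\ge p_*$ and $\ell^2\chi(p)\le\mathcal R<\ell^2n$. The function $\chi$ is increasing. Since $n+p_*=n(n-d)/d$ and $d+p_*=(n-d)^2/d$, we have $\chi(p_*)=\Gamma$. Finally,
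$$\Gamma\ge\frac{(n-2d)^2}{n-d}=n-3d+\frac{d^2}{n-d}. \qquad\square$$

*Proof of Corollary 2.* **Step 1: From the grid to an integral.** Here $\ell_t=t/((1-t)\beta_t)$. By (4), $\Phi(\kappa)/\kappa^2$ is the average over the grid of
$$F(t,\kappa)=\frac{t^2(1-t)^2}{\beta_t^6}\cdot\frac{p_*-\rho_t\kappa}{(n+\rho_t\kappa)^2(1+\rho_t\kappa/d)} .$$
This function is continuous on $[\delta,1]\times[0,\bar\kappa]$. As $T\to\infty$, the averages therefore converge uniformly in $\kappa$ to $J(\kappa)/(1-\delta)$, where $J(\kappa)=\int_\delta^1F(t,\kappa)\,dt$ is continuous. It suffices to prove that $J>0$ on $[0,\bar\kappa]$ in case (i), and that $J(\kappa)<0$ in case (ii).

**Step 2: Change of variables.** Let $\kappa>0$, and put $\tau=t/(1-t)$ and $s=\rho_t^{-1/2}=\sqrt{\tau^2+\sigma^2}$. Then
$$\ell_t^2\,dt=\frac{\tau^2}{s^2}\,d\tau=\frac{\tau}{s}\,ds .$$
Let $s_\delta>\sigma$ be the value of $s$ at $t=\delta$. Define $\omega(s)=\sqrt{1-\sigma^2/s^2}$ for $s\ge s_\delta$, and $\omega(s)=0$ otherwise. We obtain
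$$\kappa^2J(\kappa)=\int_0^\infty\omega(s)\,\varphi(\kappa/s^2)\,ds .$$
The unweighted integral converges absolutely and equals
$$\int_0^\infty\Big[\frac{\kappa s^2}{(s^2+\kappa/n)^2}-\frac{\kappa}{s^2+\kappa/d}\Big]ds=\frac{\pi\sqrt\kappa}{4}\big(\sqrt n-2\sqrt d\big). \tag{13}$$

**Step 3: Signs.** In case (i), $n\ge4d$. Thus $p_*>0$ and $J(0)>0$. For $\kappa>0$, the function $\varphi(\kappa/s^2)$ has the sign of $s-s_0$, where $s_0=\sqrt{\kappa/p_*}$. The weight $\omega$ is nondecreasing, and it is not almost everywhere constant. Hence
$$\int_0^\infty\big(\omega(s)-\omega(s_0)\big)\,\varphi(\kappa/s^2)\,ds>0 .$$
Adding $\omega(s_0)$ times the nonnegative number (13) gives $J(\kappa)>0$.

In case (ii), $\omega$ is the indicator of $[s_\delta,\infty)$. As $\delta\to0$, the quantity $\kappa^2J(\kappa)$ tends to (13), which is negative because $n<4d$. □

## C PROOFS FOR RESCALED INITIALIZATIONS

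Throughout this appendix, $T=1$, $w=1$, and $m<D$. A factor that starts large moves little relative to its size, as in lazy training (Chizat et al., 2019). We need this only during an initial phase. The results of Appendix B then determine the limit.

Let $S$ denote one of the two factors, and let $\vartheta$ consist of the other factor and $c$. If $S$ has rank $m$, Step 1 of Lemma A.2 shows that $\mathcal R(S,\cdot)$ is a strictly convex quadratic. Its minimizer $\bar\vartheta(S)$ and its minimum $\mathcal R_{\min}(S)$ are then continuous in $S$. Write $\vartheta_\nu$ for $\vartheta$ with its matrix part divided by $\nu$, so that $\mathcal R(\nu S,\vartheta_\nu)=\mathcal R(S,\vartheta)$.

**Lemma C.1** (Initial phase). *Let $\mathcal C$ be a compact set of pairs $(S,\vartheta)$ with $\operatorname{rank}S=m$, and let $\epsilon>0$. There is $\nu_0$ with the following property. For $\nu\ge\nu_0$, every admissible stepsize, and every $(S,\vartheta)\in\mathcal C$, gradient descent from $(\nu S,\vartheta_\nu)$ has an iterate $k$ with*
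$$\|S^{(k)}/\nu-S\|_F\le\epsilon,\qquad \mathcal R^{(k)}\le\mathcal R_{\min}(S)+\epsilon .$$

*Proof.* By compactness, there is $\epsilon'\in(0,\epsilon]$ such that, on $\mathcal C$,
$$\mathcal R(S',\bar\vartheta(S))\le\mathcal R_{\min}(S)+\epsilon/2\qquad\text{whenever }\|S'-S\|_F\le\epsilon'.$$
Let $R_0$ and $M_0$ bound $\mathcal R$ and $\|\vartheta-\bar\vartheta(S)\|^2$ on $\mathcal C$. Choose $\nu_0\ge1$ with $(\nu_0\epsilon')^2\ge2R_0(M_0+1)/\epsilon$, and put $\vartheta^*=\bar\vartheta(S)_\nu$.

Suppose that every $j<k$ satisfies both $\|S^{(j)}/\nu-S\|_F\le\epsilon'$ and $\mathcal R^{(j)}>\mathcal R_{\min}(S)+\epsilon$. Convexity in $\vartheta$ gives $\langle\nabla_\vartheta\mathcal R^{(j)},\vartheta^{(j)}-\vartheta^*\rangle\ge\epsilon/2$. Hence
$$\|\vartheta^{(j+1)}-\vartheta^*\|^2\le\|\vartheta^{(j)}-\vartheta^*\|^2-\eta\epsilon+\eta^2\|\nabla\mathcal R^{(j)}\|^2 .$$
Summing and using Lemma A.2(a) gives $k\eta\epsilon\le M_0+1$. By the Cauchy–Schwarz inequality,
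$$\|S^{(k)}-\nu S\|_F^2\le k\sum_{j<k}\eta^2\|\nabla\mathcal R^{(j)}\|^2\le2k\eta R_0\le(\nu\epsilon')^2 .$$
So iterate $k$ also satisfies the distance bound. Since $k\le(M_0+1)/(\eta\epsilon)$, there is a first iterate with risk at most $\mathcal R_{\min}(S)+\epsilon$, and it satisfies the distance bound. □

*Proof of Theorem 3(i).* **Step 1: A head for the random encoder.** Let $U$ and $U_\perp$ be orthonormal bases of $\mathcal M$ and $\mathcal M^\perp$, and put $\zeta_\perp=U_\perp^\top\zeta$. Since $z$ and $\hat z$ lie in $\mathcal M$, we have $U_\perp^\top X=U_\perp^\top g=\zeta_\perp$. By rotation invariance,
$$\Theta_0\psi(x_t)=L\begin{pmatrix}U^\top x_t\\1\end{pmatrix}+\beta M\zeta_\perp ,$$
where $L\in\mathbb R^{m\times(d+1)}$ and $M\in\mathbb R^{m\times(D-d)}$ are independent standard Gaussian matrices.

Let $F$ consist of the first $d$ rows of $L^\dagger M$, and let $N$ be an orthonormal basis of $\operatorname{range}(L)^\perp$. Let $P$ be the orthogonal projector onto $\ker(N^\top M)$. With probability one, $P$ has rank $(D-d)-(m-d-1)=n+1$.

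Applying $L^\dagger$ and $N^\top$ shows that $U^\top X+F\zeta_\perp$ and $(I-P)\zeta_\perp$ are linear functions of $\Theta_0\psi(x_t)$. For any value of $h$, some head therefore outputs
$$-hU\big(U^\top X+FP\zeta_\perp\big)+(\ell-h)U_\perp(I-P)\zeta_\perp .$$
Subtracting this output from the core's target $\ell g-hX$ leaves
$$U\big(\ell U^\top g+hFP\zeta_\perp\big)+(\ell-h)U_\perp P\zeta_\perp .$$
By (5), $\mathbb E[U^\top g\,\zeta_\perp^\top]=0$ and $\mathbb E\|U^\top g\|^2\le d$. With $Z=\|FP\|_F^2$, we obtain
$$\mathcal R_{\min}(\Theta_0)\le\min_h\big[\ell^2d+h^2Z+(\ell-h)^2(n+1)\big]=\ell^2\Big[d+\frac{(n+1)Z}{n+1+Z}\Big].$$
The right side is at most $\ell^2(n-3d)$ whenever $Z\le(n+1)(n-4d)/(4d+1)$.

**Step 2: The probability.** Given $L$, the Gaussian matrices $F$ and $N^\top M$ are independent, because $L^\dagger N=0$. Hence
$$\mathbb E[Z\mid L]=(n+1)\sum_{j\le d}\big[(L^\top L)^{-1}\big]_{jj}.$$
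Each diagonal entry is the reciprocal of the squared distance from one column of $L$ to the span of the others. This squared distance has the chi-squared law with $m-d$ degrees of freedom, so $\mathbb EZ=d(n+1)/(m-d-2)$. By Markov's inequality,
$$\mathbb P\big(\mathcal R_{\min}(\Theta_0)>\ell^2(n-3d)\big)\le\frac{d(4d+1)}{(m-d-2)(n-4d)}<\frac{6d^2}{(m-d-2)(n-4d)} .$$

**Step 3: The limit.** By inner regularity, there is a compact set $\mathcal C$ of initial triples, with at least the claimed probability, on which $\Theta_0$ has rank $m$ and $\mathcal R_{\min}(\Theta_0)\le\ell^2(n-3d)$. Apply Lemma C.1 with $S=\Theta_0$ and $0<\epsilon<\ell^2(\Gamma-n+3d)$. The risk falls below $\ell^2\Gamma$ and never increases. The rescaled initialization is absolutely continuous, so Corollary 1(iii) shows that the risk tends to zero for almost every point of $\mathcal C$. □

*Proof of Theorem 3(ii).* **Step 1: A barrier.** Use the coordinate $u=h/\ell$ for the shortcut. Let $\mu_{\min}$ be the smallest positive eigenvalue of $K$, and take $\rho$ so large that $u_1=(\rho\mu_{\min})^{-1/2}<1$. By (6),
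$$\rho C\preceq\Pi\preceq u_1^2\rho K .$$
Thus $B\preceq0$ at $u=\pm u_1$, and (2) gives $\mathcal A\ge\ell^2n(1-u_1)^2$ at both points.

**Step 2: The random head.** Let $A$ have rank $m$, and let $Q$ project onto $\operatorname{range}(A)^\perp$. Put $p=\rho\operatorname{tr}(QK)$ and $u_A=n/(n+p)$. By (7) and (8),
$$\min_\Theta\mathcal R(A,\Theta,c)=\operatorname{tr}(QH(c))=\mathcal R_{\min}(A)+\ell^2(n+p)(u-u_A)^2, \tag{14}$$
where
$$\mathcal R_{\min}(A)=\ell^2\Big[\frac{np}{n+p}-\rho\operatorname{tr}(QC)\Big].$$
Let $\Sigma=\operatorname{Cov}(z)\ne0$. As $\rho\to\infty$, the matrix $\rho C=\rho\Sigma(I+\rho\Sigma)^{-1}$ tends to the projector $\Pi_\Sigma$ onto $\operatorname{range}(\Sigma)$. For almost every $A_0$ we have $Q\Pi_\Sigma\ne0$. For such an $A_0$,
$$u_{A_0}=O(1/\rho),\qquad \mathcal R_{\min}(A_0)/\ell^2\to n-\operatorname{tr}(Q\Pi_\Sigma)<n .$$
Consequently the event
$$0<u_{A_0}<u_1,\qquad \mathcal R_{\min}(A_0)<\ell^2n(1-u_1)^2 \tag{15}$$
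has probability greater than $1-\alpha$ for all $\rho\ge\rho_0$, if $\rho_0$ is large enough.

**Step 3: The limit.** Fix $\rho\ge\rho_0$. Choose a compact set $\mathcal C$ of initial triples, with probability at least $1-\alpha$, on which $A_0$ has rank $m$ and (15) holds. The functions $u_A$ and $\mathcal R_{\min}(A)$ are invariant under rescaling $A$, and they are uniformly continuous near $\mathcal C$.

Apply Lemma C.1 with $S=A_0$. At the iterate it provides, (14) gives
$$\ell^2n\big(u^{(k)}-u_{A^{(k)}}\big)^2\le\epsilon+\big|\mathcal R_{\min}(A_0)-\mathcal R_{\min}(A^{(k)})\big| .$$
For small enough $\epsilon$, it follows from (15) that, uniformly on $\mathcal C$,
$$|u^{(k)}|<u_1,\qquad \mathcal R^{(k)}<\ell^2n(1-u_1)^2 .$$
By Step 1 and Lemma B.1, all later iterates satisfy $|u|<u_1$. By (3), their risk is at least $\ell^2(n-d)(1-u_1)^2>0$. Corollary 1(iii) now shows that the limit is at least $\ell^2\Gamma$ for almost every point of $\mathcal C$. □
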